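# Neural Collapse under Muon's Spectral Constraint: Optimal Margins and an Equal-Angle Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collapse is usually explained by showing that it is optimal under a Frobenius-norm penalty. Muon with weight decay bounds the spectral norm of each layer instead, and the optimal features under this constraint have not been determined. We determine them for the deep unconstrained features model with any depth $L\ge2$, any number of classes and any class imbalance. With linear layers, exact collapse is optimal. With ReLU layers and large classes, it is strictly suboptimal at every hidden layer. The optimal margin is $\cos^L(\pi/2L)$, up to an explicit error that vanishes as the classes grow, and no monotone 1-Lipschitz activation improves on it. Every near-optimal network collapses progressively: its ratio of within-class to between-class variation at layer $\ell$ tends to $\cot^2(\pi\ell/2L)$. The classifier and the class means approach regular simplices whatever the imbalance ratio. Without biases, the hidden features approach binary codes of nearly full rank with firing rate $\sin^2(\pi\ell/2L)$.

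## 1 Introduction

Deep classifiers trained past interpolation often exhibit neural collapse (Papyan et al., 2020). The last-layer features of each class concentrate at their mean, the means form a regular simplex, and the classifier aligns with them. Measurements inside the network show that this happens gradually, with each layer removing part of the within-class variation (He & Su, 2023; Rangamani et al., 2023).

The standard theory characterizes global optima of the unconstrained features model (UFM) under a Frobenius penalty (Mixon et al., 2022; Fang et al., 2021). It leaves two questions open. First, the relevant regularizer depends on the optimizer, and Zhao et al. (2026) show that this choice can decide whether collapse occurs. For Muon (Jordan et al., 2024), which constrains spectral norms (Chen et al., 2025), it is not known whether collapse is optimal. Second, the theory does not say how a plain nonlinear network should divide the collapse among its layers. Existing layerwise results concern linear networks, perturbative models or residual networks.

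We answer both questions for the spectrally constrained deep UFM, and more generally for networks on equicorrelated classes. We make four contributions.

**1. Optimal margin.** We prove a margin ceiling that holds for arbitrary data, widths and biases, and for every monotone 1-Lipschitz activation. In our data model, an explicit ReLU network matches it as the classes grow (Section 5.1).

**2. Exact collapse is suboptimal.** With linear layers, collapse is optimal for all class sizes (Section 4). With ReLU layers and at least $4L^2$ samples per class, no maximum-margin network is exactly collapsed at any hidden layer (Section 5.1).

**3. An equal-angle law.** In every near-optimal network, each layer reduces the *collapse angle* by nearly the same amount. For maximum-margin networks, the error bound is independent of the depth, the number of classes and the imbalance ratio. The law also covers cross-entropy minimizers (Section 5.2).

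**4. Mechanism.** Each activation acts as a lossy rotation from within-class variation toward the class mean. An efficient rotation requires binary, class-selective features of nearly full rank (Section 6).

Our results describe global optima and all networks close to them in value. We do not prove that training reaches such a network.

## 2 Related Work

**Deep neural collapse.** Under a Frobenius penalty, Súkeník et al. (2023) prove that collapse at all layers is optimal in the two-class deep ReLU UFM. Súkeník et al. (2024) show that a low-rank construction beats it when there are more classes and layers, without identifying the optimum. Súkeník et al. (2025) obtain approximate last-layer collapse for deep ResNets and transformers. Class imbalance distorts the simplex and can merge minority classifiers (Fang et al., 2021; Thrampoulidis et al., 2022; Hong & Ling, 2024). Under spectral constraints, we identify the multiclass nonlinear optimum and find a bias toward high rank.

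**Progressive collapse.** Tirer et al. (2023) derive a decrease of within-class variability in a perturbed UFM. P. Wang et al. (2023) prove geometric compression for deep linear networks on nearly orthogonal inputs, under structural assumptions on the weights. S. Wang et al. (2024) obtain monotone collapse in ResNets under a geodesic assumption. To our knowledge, ours is the first explicit layerwise profile derived from global optimality alone for plain ReLU networks.

**The bias of Muon.** Muon with decoupled weight decay is a conditional-gradient method on a spectral-norm ball (Pethick et al., 2025; Chen et al., 2025). Without decay, it maximizes the spectral margin of linear classifiers (Fan et al., 2025). For smooth homogeneous networks, its limit directions are stationary for the spectral margin under suitable trajectory assumptions (Gronich & Vardi, 2026). Our proofs split features into class means and within-class contrasts. Li et al. (2026) use this splitting to evaluate the matrix sign of block-symmetric gradients.

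**Norm-constrained networks.** Anil et al. (2019) show that spectrally constrained networks with monotone activations cannot be both nonlinear and gradient-norm preserving. Combettes and Pesquet (2020) study such activations as firmly nonexpansive maps. The trade-off between gain and angle for these maps is central to scaled relative graphs (Ryu et al., 2022). We use that trade-off, extend it across arbitrary contractions between layers, and determine its near-equality cases.

## 3 Preliminaries

**Notations.** For vectors, $|\cdot|$ is the Euclidean norm and $\odot$ is the entrywise product. For matrices, $\|\cdot\|_2$ is the spectral norm, and $\operatorname{msgn}(G)=UV^\top$ for a compact SVD $G=U\Sigma V^\top$. We write $e_a$ for a standard basis vector and $\Pi=I_K-\mathbf 1\mathbf 1^\top/K$. Throughout, $\psi(x)=-\log\cos x$.

### 3.1 Data and networks

There are $K\ge2$ classes of sizes $n_1,\dots,n_K\ge1$, and $n=\sum_a n_a$ labelled inputs $(x_i,y_i)$. Except in Theorem 5.1, we assume the following.

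**Assumption 3.1** (Equicorrelated classes). The inputs are unit vectors, and inputs from different classes are orthogonal. Distinct inputs from the same class have inner product $\rho\in[0,1)$.

When $\rho=0$, the inputs are orthonormal and the first layer is a free feature matrix. This is the deep UFM, with the feature matrix constrained like every other layer. When $\rho>0$, the assumption describes a Gaussian mixture with orthogonal means in the limit of high dimension.

A network of depth $L\ge2$ computes
$$
h_0=x,\qquad g_\ell=W_\ell h_{\ell-1}+\beta_\ell,\qquad h_\ell=\sigma(g_\ell)\quad(1\le\ell<L),\qquad f=W_Lh_{L-1}+\beta_L .
$$
It is *admissible* if all $\|W_\ell\|_2\le1$ and the coordinatewise activation $\sigma$ is nondecreasing and 1-Lipschitz. Widths and biases are arbitrary unless stated otherwise. We write $w_a$ for row $a$ of $W_L$.

### 3.2 Training objectives

Muon with weight decay $\lambda$ updates a layer by $W\leftarrow(1-\eta\lambda)W-\eta\operatorname{msgn}(G)$, where $G$ is a momentum average of gradients. For $\eta\lambda\le1$, this preserves the ball $\|W\|_2\le1/\lambda$. A linear or ReLU network with its layers in this ball equals $Rf$, where $f$ is admissible and $R=\lambda^{-L}$. We therefore study the loss and the margin
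$$
\mathcal L_R(f)=\frac1n\sum_i\log\Big(1+\sum_{b\ne y_i}e^{-R(f_{y_i}-f_b)(x_i)}\Big),\qquad
\gamma(f)=\min_i\min_{b\ne y_i}(f_{y_i}-f_b)(x_i).
$$
Let $\bar f_a$ be the mean output on class $a$. For $a\ne b$, the *pair margin* is
$$
\Gamma_{ab}=\tfrac12\langle e_a-e_b,\ \bar f_a-\bar f_b\rangle\ \ge\ \gamma(f).
$$

### 3.3 The collapse angle

Let $\mu_{\ell,a}$ be the mean of $h_\ell$ on class $a$, and let $V_{\ell,a}$ be the mean of $|h_\ell-\mu_{\ell,a}|^2$ on that class. Define $\theta^{ab}_\ell\in[0,\pi/2]$ by
$$
\tan^2\theta_\ell^{ab}=\frac{V_{\ell,a}+V_{\ell,b}}{|\mu_{\ell,a}-\mu_{\ell,b}|^2},
$$
with $\theta_\ell^{ab}=0$ when the numerator vanishes. The ratio is twice the class-distance normalized variance of Galanti et al. (2022). Exact collapse corresponds to angle zero.

We will use the following quantities:
$$
\Theta=\arccos\sqrt\rho,\qquad \kappa=\cos(\Theta/L),\qquad M=\kappa^L,\qquad \varphi_\ell=(1-\ell/L)\Theta,\qquad q_\ell=\cos^2\varphi_\ell,
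$$
$$
\nu_{ab}=\tfrac12\big(n_a^{-1}+n_b^{-1}\big),\qquad M_{ab}=\cos^L(\theta_0^{ab}/L).
$$

**Proposition 3.2** (Input angle). *For every pair of classes,*
$$
(1-\sqrt{\nu_{ab}})\,\Theta\le\theta_0^{ab}\le\Theta,\qquad \tfrac12\le M\le M_{ab}\le Me^{\pi\sqrt{\nu_{ab}}/L}.
$$

The proof is in Appendix A.1.

## 4 Warmup: Analysis of the Linear Case

We begin with $\sigma(z)=z$, where the spectral constraint favors the classical picture.

**Theorem 4.1.** *Let $\rho=0$, and consider bias-free admissible linear networks with hidden widths at least $K$. For all class sizes and all $R>0$, every minimizer of $\mathcal L_R$ satisfies $\Pi W_LW_L^\top\Pi=\Pi$, and $\Pi f$ is constant on each class. Some minimizer is exactly collapsed at every hidden layer.*

The proof is in Appendix B. The identity says that the classifier rows form an exact regular simplex, so minority classifiers never merge. The reason is that the optimal centered logits equal the matrix sign of the negative gradient. Its nonzero singular values are all one, whatever the class frequencies.

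Linear collapse is expensive, however. A contraction that sends $n_a$ orthonormal inputs to one point leaves that point with norm at most $n_a^{-1/2}$. A nonlinear network can retain a constant fraction of the norm.

## 5 Analysis of the Nonlinear Case and the Equal-Angle Law

### 5.1 The optimal margin

**Theorem 5.1** (Margin ceiling). *Take arbitrary data, and let $D_{ab}^2$ be the mean of $|x_i-x_j|^2$ over $i$ in class $a$ and $j$ in class $b$. Every admissible network satisfies*
$$
\Gamma_{ab}\le\frac{|\mu_{L-1,a}-\mu_{L-1,b}|}{\sqrt2}\le\frac{D_{ab}}{\sqrt2}\cos^L\!\Big(\frac{\theta_0^{ab}}L\Big).
$$
*Under Assumption 3.1, the right side equals $M_{ab}$.*

**Theorem 5.2** (Attainment). *For all class sizes, there is a bias-free admissible ReLU network $f^\star$ with hidden widths at most $n^2$ such that $f^\star(x_i)=Me_{y_i}$ for every $i$.*

The proofs are in Appendices C.1 and C.2. Let $\gamma^\star$ be the optimal margin of admissible ReLU networks with hidden widths at least $n^2$, and let $n_{(2)}$ be the second largest class size. Together with Proposition 3.2, the theorems give
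$$
\cos^L(\Theta/L)\ \le\ \gamma^\star\ \le\ \cos^L(\Theta/L)\,\exp\!\Big(\frac{\pi}{L\sqrt{n_{(2)}}}\Big).
$$
In the UFM, the limiting value is $1/2$ at depth two, $3\sqrt3/8$ at depth three, and $1-\pi^2/(8L)+O(L^{-2})$ in general.

**Corollary 5.3** (Exact collapse is suboptimal). *If an admissible network has $V_{\ell,a}=V_{\ell,b}=0$ for some $1\le\ell<L$, then*
$$
\Gamma_{ab}\le\cos^\ell(\theta_0^{ab}/\ell).
$$
*If also $n_a,n_b\ge4L^2$, then $\Gamma_{ab}<M$.*

The proof is in Appendix C.3. A network that collapses at layer $\ell$ is held to the ceiling for depth $\ell$, so its remaining depth is wasted.

### 5.2 The equal-angle law

**Theorem 5.4** (Equal-angle law). *Let an admissible network satisfy $\Gamma_{ab}\ge e^{-\tau}M$ for some $\tau\ge0$. Write $\nu=\nu_{ab}$ and $\varepsilon=\tau+\pi\sqrt\nu/L$.*

1. *For every $0\le\ell<L$,*
$$
\Big|\theta_\ell^{ab}-\Big(1-\frac\ell L\Big)\theta_0^{ab}\Big|\le\sqrt{\frac{6\varepsilon\,\ell(L-\ell)}L},
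\qquad\text{and hence}\qquad
|\theta_\ell^{ab}-\varphi_\ell|\le4\nu^{1/4}+\sqrt{2L\tau}.
$$
2. *With $\Delta=\mu_{L-1,a}-\mu_{L-1,b}$, each of the numbers*
$$
\frac{|w_a-w_b|}{\sqrt2},\qquad\frac{|\Delta|}{\sqrt2\,M_{ab}},\qquad\cos\angle(w_a-w_b,\Delta)
$$
*lies in $[e^{-\varepsilon},1]$.*

The proof is in Appendix C.4. By Theorem 5.2, every maximum-margin ReLU network with widths at least $n^2$ satisfies the hypothesis with $\tau=0$ for all pairs.

Part 1 then says that the collapse angle falls linearly with depth. Part 2 says that the classifier rows and the last-layer means form aligned regular simplices, up to a relative error $O(\sqrt\nu/L)$ in the edge lengths. In particular, last-layer neural collapse is recovered as $L\to\infty$, even if some classes contain a single sample.

The same conclusions hold at a finite weight decay.

**Theorem 5.5** (Cross-entropy). *Let $f$ be admissible with $\mathcal L_R(f)\le\mathcal L_R(f^\star)$. This includes every minimizer among admissible ReLU networks with widths at least $n^2$. In each case below, $\Gamma_{ab}\ge e^{-\tau}M$ for all pairs, provided the stated $\tau$ is at most one.*

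1. *If all classes have size $N$, one may take $\tau=4K^2/(L\sqrt N)$, for every $R>0$.*
2. *For arbitrary class sizes, one may take $\tau=\frac4R\log\big(2Kn/\min_a n_a\big)$.*

*Moreover, if all classes have size $N\ge4L^2$, then no hidden layer of $f$ is exactly collapsed on all classes, for any $R>0$.*

The proof is in Appendix C.5. The imbalance ratio enters only through its logarithm.

## 6 Understanding Progressive Collapse via a Rotation View

### 6.1 Activations as lossy rotations

Describe a layer by a point in the plane. Its first coordinate is the distance between two class means, and its second is their within-class spread. The polar angle of this point is the collapse angle, and the classifier reads only the first coordinate.

A weight matrix can preserve both coordinates but cannot increase either. Preserving the second is free under a spectral constraint, however many directions it occupies. A Frobenius penalty charges for each of those directions.

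A monotone activation can turn the point through an angle $\delta$, but it then multiplies the length by at most $\cos\delta$. The $L-1$ activations and the readout must together cover the angle $\Theta$. Since $\log\cos$ is strictly concave, equal steps are uniquely best. The same calculation describes light passing through a stack of polarizers. Appendix A.2 makes the argument precise.

### 6.2 The optimal features are binary codes

An efficient rotation must rescale the mean and the contrast of every neuron by the same two factors. For ReLU, this determines the form of the features.

**Theorem 6.1** (Structure of the optimum). *Fix $L$ and $\rho$. Consider a sequence of data sets and bias-free admissible ReLU networks with $n_a,n_b\to\infty$ and $\liminf\Gamma_{ab}\ge M$. The following hold for every $1\le\ell<L$.*

1. *(Class selectivity.) $|\mu_{\ell,a}|\to\kappa^\ell\cos\varphi_\ell$, $\ V_{\ell,a}\to\kappa^{2\ell}\sin^2\varphi_\ell$, and $\langle\mu_{\ell,a},\mu_{\ell,b}\rangle\to0$.*
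2. *(Binary codes.) Let $p_k$ be the fraction of class $a$ on which neuron $k$ of layer $\ell$ is positive. Then*
$$
\frac1{n_a}\sum_{y_i=a}\Big|h_\ell(x_i)-\frac{\mu_{\ell,a}}{q_\ell}\odot\mathbf 1[h_\ell(x_i)>0]\Big|^2\to0,\qquad\sum_k(\mu_{\ell,a})_k^2\,(p_k-q_\ell)^2\to0 .
$$
3. *(Nearly full rank.) Uniformly over subspaces, a subspace of dimension $d$ captures at most a fraction $d/n_a+o(1)$ of the variance $V_{\ell,a}$.*

The proof is in Appendix D. Up to vanishing energy, each neuron responds to only one of the two classes. It fires on a fraction $q_\ell$ of that class and takes a single value when it fires. For example, the UFM with $L=6$ has $M\approx0.812$ and the following limiting profile.

| Layer $\ell$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Collapse angle $\varphi_\ell$ | 75° | 60° | 45° | 30° | 15° |
| Variance ratio $\tan^2\varphi_\ell$ | 13.93 | 3 | 1 | 0.333 | 0.072 |
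| Firing rate $q_\ell$ | 0.067 | 0.25 | 0.5 | 0.75 | 0.933 |

**Remark 6.2** (Role of monotonicity). With $\sigma(z)=|z|$, one hidden layer collapses the data without loss. As in Appendix C.2, embed each class isometrically, now as pairwise independent $\pm1$ variables with mean $\sqrt\rho$. Their absolute values are constant, which gives margin one. Monotonicity is therefore essential to the law.

## 7 Conclusions and Limitations

We determined the optimum of the deep ReLU unconstrained features model under the constraint that Muon imposes. For large classes, collapse is spread over the layers in equal angles and is never completed before the readout. The simplex geometry survives class imbalance, and the hidden features form high-rank binary codes. Three limitations remain.

**Optima and trajectories.** The nonlinear problem is nonconvex, and Muon may stop at other stationary points. Theorem 5.4 can be applied to any trained admissible network through its observed margin. It does not guarantee that this margin is close to $M$.

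**Data and width.** The ceiling holds for all data, but attainment and the law use Assumption 3.1. By Theorem 6.1, near-optimal bias-free ReLU networks need widths comparable to the class sizes. Narrow networks may have different optima.

**Finite classes and other regularizers.** For finite classes, we determine the optimal margin only within the factor stated in Section 5.1. We make no claim about the Frobenius-penalized optimum. Nor do we derive the empirical law of He and Su (2023), which concerns other optimizers and another variability metric.

## A Supporting Propositions

On $(-\pi/2,\pi/2)$ we have $\psi'=\tan$ and $\psi''\ge1$. The ratio $\psi(x)/x^2$ increases on $(0,\pi/2)$, because $\tan$ has nonnegative Taylor coefficients.

### A.1 Proof of Proposition 3.2

Write $\nu=\nu_{ab}$. Assumption 3.1 gives $|\mu_{0,a}|^2=\rho+(1-\rho)/n_a$ and $V_{0,a}=(1-\rho)(1-1/n_a)$. The class means are orthogonal. Hence
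$$
D_{ab}^2=2,\qquad\sin\theta_0^{ab}=\sqrt{1-\nu}\,\sin\Theta,
$$
and in particular $\theta_0^{ab}\le\Theta$.

Put $z=1-\sqrt\nu$. Since $x\cot x$ decreases on $(0,\pi/2]$, the ratio $\sin(zx)/\sin x$ is nondecreasing there. Therefore
$$
\frac{\sin(z\Theta)}{\sin\Theta}\le\cos\frac{\pi\sqrt\nu}2\le\sqrt{1-\nu},
$$
where the last step uses $\sin(\pi t/2)\ge t$ on $[0,1]$. This proves $\theta_0^{ab}\ge z\Theta$.

Using $\tan x\le4x/\pi$ on $[0,\pi/4]$, we obtain
$$
0\le\log\frac{M_{ab}}M\le(\Theta-\theta_0^{ab})\tan\frac\Theta L\le\frac{\pi\sqrt\nu}2\cdot\frac2L .
$$
Finally, convexity and $\psi(0)=0$ give $L\psi(\Theta/L)\le2\psi(\Theta/2)\le\log2$, so $M\ge1/2$. ∎

### A.2 A potential function along the network

For random vectors on a finite probability space, write $\langle u,v\rangle_{L^2}=\mathbb E\langle u,v\rangle$ and $\|u\|^2=\mathbb E|u|^2$. Put
$$
\tilde u=u-\mathbb Eu,\qquad m(u)=|\mathbb Eu|,\qquad r(u)=\|\tilde u\|.
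$$
Define $\theta(u)\in[0,\pi/2]$ by $m(u)=\|u\|\cos\theta(u)$ and $r(u)=\|u\|\sin\theta(u)$, with $\theta(0)=0$. For an integer $j\ge1$, let
$$
\Phi_j(u)=\|u\|\cos^j\big(\theta(u)/j\big).
$$
Note that $\Phi_1=m$.

**Lemma A.1** (Linear step). *If $v=Wu$ with $\|W\|_2\le1$, and $j\ge2$, then*
$$
\Phi_j(v)\le\Phi_j(u)\exp\big(-\tfrac14(\theta(u)-\theta(v))^2\big).
$$

*Proof.* We may assume $v\ne0$. Write $\theta=\theta(u)$ and $\theta'=\theta(v)$. We have $m(v)\le m(u)$ and $r(v)\le r(u)$, which settles the case $\theta'=\theta$.

Suppose $\theta'<\theta$. Then $0<m(v)\le m(u)$, so $\theta<\pi/2$ and $\|u\|/\|v\|\ge\cos\theta'/\cos\theta$. Since $\tan(x/j)\le\frac12\tan x$,
$$
\log\frac{\Phi_j(u)}{\Phi_j(v)}\ge\int_{\theta'}^\theta\Big(\tan x-\tan\frac xj\Big)dx\ge\int_{\theta'}^\theta\frac x2\,dx\ge\frac{(\theta-\theta')^2}4 .
$$

Suppose $\theta'>\theta$. Then $0<r(v)\le r(u)$, so $\theta>0$ and $\|u\|/\|v\|\ge\sin\theta'/\sin\theta$. Also $\cos(\theta/j)\ge\cos(\theta'/j)$. Since $\cot x\ge\pi/2-x$,
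$$
\log\frac{\Phi_j(u)}{\Phi_j(v)}\ge\int_\theta^{\theta'}\cot x\,dx\ge\frac{(\theta'-\theta)^2}2 .\qquad∎
$$

**Lemma A.2** (Activation step). *If $\|u\|^2\le\langle u,v\rangle_{L^2}$ and $j\ge2$, then*
$$
\Phi_{j-1}(u)\le\Phi_j(v)\exp\Big(-\frac{j(j-1)}2\Big(\frac{\theta(u)}{j-1}-\frac{\theta(v)}j\Big)^2\Big).
$$

*Proof.* We may assume $\Phi_{j-1}(u)>0$. Put $\delta=\theta(v)-\theta(u)$. Apply Cauchy–Schwarz separately to the means and the centered parts:
$$
\|u\|^2\le\langle\mathbb Eu,\mathbb Ev\rangle+\langle\tilde u,\tilde v\rangle_{L^2}\le m(u)m(v)+r(u)r(v)=\|u\|\|v\|\cos\delta. \tag{1}
$$
Thus $\|u\|\le\|v\|\cos\delta$ and $|\delta|<\pi/2$.

Let $\omega=\theta(u)/(j-1)$ and $\omega'=\theta(v)/j$. The $j$ numbers $\delta,\omega,\dots,\omega$ lie in $(-\pi/2,\pi/2)$ and have mean $\omega'$. Also $\delta-\omega'=(j-1)(\omega'-\omega)$. Since $\psi''\ge1$,
$$
\psi(\delta)+(j-1)\psi(\omega)\ge j\psi(\omega')+\tfrac12j(j-1)(\omega-\omega')^2 .
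$$
Substituting this into $\Phi_{j-1}(u)\le\|v\|e^{-\psi(\delta)-(j-1)\psi(\omega)}$ proves the claim. ∎

Call $u_0,v_1,u_1,\dots,v_{L-1},u_{L-1}$ a *chain* if $v_\ell=W_\ell u_{\ell-1}$ with $\|W_\ell\|_2\le1$, and $\|u_\ell\|^2\le\langle u_\ell,v_\ell\rangle_{L^2}$, for each $1\le\ell<L$.

**Proposition A.3.** *Every chain satisfies*
$$
\Phi_L(u_0)\ge\Phi_L(v_1)\ge\Phi_{L-1}(u_1)\ge\dots\ge\Phi_2(v_{L-1})\ge\Phi_1(u_{L-1})=m(u_{L-1}). \tag{2}
$$
*If $m(u_{L-1})\ge e^{-\varepsilon}\Phi_L(u_0)>0$, then for $1\le\ell<L$,*
$$
\Big|\theta(u_\ell)-\Big(1-\frac\ell L\Big)\theta(u_0)\Big|\le\sqrt{\frac{6\varepsilon\ell(L-\ell)}L},\qquad|\theta(v_\ell)-\theta(u_{\ell-1})|\le2\sqrt\varepsilon .
$$

*Proof.* Lemmas A.1 and A.2 give (2). For the second part, let $j=L-k+1$ and define
$$
s_k=\log\frac{\Phi_j(u_{k-1})}{\Phi_j(v_k)},\qquad t_k=\log\frac{\Phi_j(v_k)}{\Phi_{j-1}(u_k)},\qquad\omega_k=\frac{\theta(u_k)}{L-k}.
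$$
The numbers $s_k,t_k$ are nonnegative and sum to at most $\varepsilon$. Lemma A.1 gives $|\theta(v_k)-\theta(u_{k-1})|\le2\sqrt{s_k}$, which proves the last claim. Combining this with Lemma A.2,
$$
|\omega_k-\omega_{k-1}|\le\frac{2\sqrt{s_k}}j+\sqrt{\frac{2t_k}{j(j-1)}}\le\sqrt{\frac{6(s_k+t_k)}{j(j-1)}} .
$$
Sum over $1\le k\le\ell$ and apply Cauchy–Schwarz:
$$
|\omega_\ell-\omega_0|^2\le6\varepsilon\sum_{j=L-\ell+1}^L\frac1{j(j-1)}=\frac{6\varepsilon\ell}{L(L-\ell)} .
$$
Multiplying by $(L-\ell)^2$ completes the proof. ∎

## B Proof for the Linear Case

*Proof of Theorem 4.1.* Let $Z\in\mathbb R^{K\times n}$ have columns $f(x_i)$. Since the inputs are orthonormal, $\|Z\|_2\le1$. Conversely, any such $Z$ can be computed by the first layer and copied through the others. So we are minimizing a convex function over the spectral unit ball.

At a minimizer $Z$, let $G$ be the negative gradient with respect to $Z$. Its columns are $(R/n)(e_{y_i}-\hat p_i)$, where each $\hat p_i$ is a strictly positive probability vector. Suppose $t^\top G=0$. Taking a sample from a class that maximizes $t_a$ shows that $t$ is constant. Since also $\mathbf 1^\top G=0$, the range of $G$ is $\mathbf 1^\perp$.

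By first-order optimality, $Z$ maximizes $\langle G,\cdot\rangle$ over the ball. For a compact SVD $G=U\Sigma V^\top$, every diagonal entry of $U^\top ZV$ must therefore equal one. Since $\|Z\|_2\le1$, this forces $Z^\top U=V$. Hence $\Pi Z=UU^\top Z=\operatorname{msgn}(G)$, and
$$
\Pi=\Pi ZZ^\top\Pi\preceq\Pi W_LW_L^\top\Pi\preceq\Pi .
$$

Let $S$ be the orthogonal projection that averages columns within each class. Then $ZS$ is feasible, and by Jensen's inequality its loss is at most that of $Z$. Log-sum-exp is strictly convex modulo constant vectors, so optimality forces $\Pi Z=\Pi ZS$. Computing $ZS$ in the first layer gives a minimizer that is collapsed at every hidden layer. ∎

## C Proofs for the Nonlinear Case

### C.1 Proof of Theorem 5.1

Let $I$ and $J$ be independent uniform samples from classes $a$ and $b$. Define the *pair chain*
$$
u_\ell=h_\ell(x_I)-h_\ell(x_J),\qquad v_\ell=g_\ell(x_I)-g_\ell(x_J).
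$$
The biases cancel, so $v_\ell=W_\ell u_{\ell-1}$. A nondecreasing 1-Lipschitz function satisfies
$$
(\sigma(s)-\sigma(t))^2\le(\sigma(s)-\sigma(t))(s-t),
$$
so this is a chain.

We have $m(u_\ell)=|\mu_{\ell,a}-\mu_{\ell,b}|$ and $r(u_\ell)^2=V_{\ell,a}+V_{\ell,b}$. Thus $\theta(u_\ell)=\theta_\ell^{ab}$, and $\|u_0\|=D_{ab}$. Finally,
$$
\Gamma_{ab}=\tfrac12\langle w_a-w_b,\mathbb Eu_{L-1}\rangle,\qquad|w_a-w_b|=|W_L^\top(e_a-e_b)|\le\sqrt2. \tag{3}
$$
The theorem follows from (2) and (3). ∎

### C.2 Proof of Theorem 5.2

**Neurons.** Fix $1\le\ell<L$, so that $q_\ell\in(0,1)$. For each class $a$, take pairwise independent Bernoulli$(q_\ell)$ variables $\xi_i$, indexed by the samples of that class.

Only the $n_a(n_a+1)/2$ moments $\mathbb E\xi_i\xi_{i'}$ with $i\le i'$ are prescribed. By Carathéodory's theorem applied to the product measure, the variables can be defined on at most $1+n_a(n_a+1)/2\le n_an$ atoms.

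Give class $a$ its own block of neurons, one for each atom. The total width is at most $n^2$. Identify a random variable $Y$ on this space with the vector whose entry at atom $o$ is $\sqrt{\Pr(o)}\,Y(o)$, and which vanishes outside the block. Inner products within a block are then expectations of products.

**Hidden layers.** Let $\mathcal G(q)$ be the $n\times n$ matrix with entry $1$ on the diagonal, $q$ for distinct samples of one class, and $0$ elsewhere. We prove by induction that the vectors $h_\ell(x_i)$ have Gram matrix $\kappa^{2\ell}\mathcal G(q_\ell)$. This holds at $\ell=0$, because $q_0=\rho$.

Given the claim at layer $\ell-1$, prescribe the following pre-activation on the block of class $y_i$:
$$
g_\ell(x_i)=\kappa^{\ell-1}\Big(\cos\varphi_{\ell-1}+\sin\varphi_{\ell-1}\,\frac{\xi_i-q_\ell}{\sin\varphi_\ell\cos\varphi_\ell}\Big).
$$
The fractions have mean zero and variance one, and they are uncorrelated. These vectors therefore have Gram matrix $\kappa^{2\ell-2}\mathcal G(q_{\ell-1})$, the same as the vectors $h_{\ell-1}(x_i)$. So $h_{\ell-1}(x_i)\mapsto g_\ell(x_i)$ extends to a linear isometry on their span. Extending it by zero gives $W_\ell$ with $\|W_\ell\|_2\le1$.

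Since $\varphi_{\ell-1}-\varphi_\ell=\Theta/L$, the expression in parentheses equals
$$
\frac{\cos(\Theta/L)}{\cos\varphi_\ell}>0\quad\text{if }\xi_i=1,\qquad-\frac{\sin(\Theta/L)}{\sin\varphi_\ell}<0\quad\text{if }\xi_i=0 .
$$
Hence $h_\ell(x_i)=\kappa^\ell\xi_i/\sqrt{q_\ell}$. These vectors have Gram matrix $\kappa^{2\ell}\mathcal G(q_\ell)$, which completes the induction.

**Readout.** Let $w_a$ be the constant function $1$ on block $a$ of layer $L-1$. These rows are orthonormal, and
$$
f^\star(x_i)=\kappa^{L-1}\sqrt{q_{L-1}}\;e_{y_i}=\kappa^Le_{y_i}.\qquad∎
$$

### C.3 Proof of Corollary 5.3

In the pair chain, $u_\ell$ is constant, so $\|u_\ell\|^2\le\langle u_\ell,\mathbb Ev_\ell\rangle$. Therefore
$$
\|u_\ell\|\le m(v_\ell)\le m(u_{\ell-1})\le\Phi_\ell(u_0)=\sqrt2\cos^\ell(\theta_0^{ab}/\ell).
$$
The third inequality is (2) for the chain that ends at $u_{\ell-1}$. Norms do not increase along a chain, so $m(u_{L-1})\le\|u_\ell\|$. The first claim follows from (3).

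Now let $n_a,n_b\ge4L^2$, and write $\theta=\theta_0^{ab}<\pi/2$. Proposition 3.2 gives
$$
\theta^2\ge\Big(1-\frac1{2L}\Big)^2\Theta^2>\frac\ell L\,\Theta^2 .
$$
Thus $\theta^2/\ell>\Theta^2/L$ and $\theta/\ell>\Theta/L$. Since $\psi(x)/x^2$ increases, $\ell\psi(\theta/\ell)>L\psi(\Theta/L)$. This is the inequality $\cos^\ell(\theta/\ell)<M$. ∎

### C.4 Proof of Theorem 5.4

Proposition 3.2 gives $\Gamma_{ab}\ge e^{-\varepsilon}M_{ab}$. By (3), the three numbers in Part 2 have product $\Gamma_{ab}/M_{ab}$. They are positive, and each is at most one by (3) and Theorem 5.1. Hence each is at least $e^{-\varepsilon}$, which proves Part 2.

In particular, the pair chain satisfies $m(u_{L-1})\ge e^{-\varepsilon}\Phi_L(u_0)$. Proposition A.3 gives the first bound of Part 1. Using $\ell(L-\ell)\le L^2/4$, Proposition 3.2 and $\nu\le1$,
$$
|\theta_\ell^{ab}-\varphi_\ell|\le\frac\pi2\sqrt\nu+\sqrt{\tfrac32L\tau+\tfrac32\pi\sqrt\nu}\le4\nu^{1/4}+\sqrt{2L\tau}.\qquad∎
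$$

### C.5 Proof of Theorem 5.5

Let $F(t)=\log(1+(K-1)e^{-Rt})$. This function is convex and strictly decreasing, and $\mathcal L_R(f^\star)=F(M)$. We will use $1-\tau/2\ge e^{-\tau}$ for $0\le\tau\le1$.

**Balanced classes.** Let $\bar\Gamma$ be the average of $\Gamma_{ab}$ over all pairs. It equals the average of $(f_{y_i}-f_b)(x_i)$ over all $i$ and all $b\ne y_i$. Applying Jensen's inequality first over $b$ and then over $i$ gives $\mathcal L_R(f)\ge F(\bar\Gamma)$. Hence $\bar\Gamma\ge M$.

Some pair therefore has $\Gamma_{ab}\ge M$. When $N\ge4L^2$, Corollary 5.3 rules out exact collapse of that pair, which proves the last assertion of the theorem.

Every pair margin is at most $Me^x$, where $x=\pi/(L\sqrt N)$. If $\tau\le1$, then $x\le\pi/16$, so $e^x-1\le4x/\pi$. There are at most $K^2/2$ pairs, and their average margin is at least $M$. Each pair therefore satisfies
$$
\Gamma_{ab}\ge M-\frac{K^2}2M(e^x-1)\ge M(1-\tau/2).
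$$

**Arbitrary classes.** Put $\Lambda=\log(2Kn/\min_a n_a)$, so that $\tau=4\Lambda/R$. The mean loss on any class $a$ is at most
$$
\frac n{n_a}F(M)\le T:=\tfrac12e^{\Lambda-RM}.
$$
Since $M\ge1/2$ and $R\ge4\Lambda$, we have $T\le1$.

Let $z_{ab}$ be the mean of $f_a-f_b$ on class $a$. By Jensen's inequality, the mean loss on that class is at least $\log(1+e^{-Rz_{ab}})$. Hence $e^{-Rz_{ab}}\le e^T-1\le2T$, which gives
$$
z_{ab}\ge M-\Lambda/R\ge M(1-\tau/2).
$$
The claim follows from $\Gamma_{ab}=(z_{ab}+z_{ba})/2$. ∎

## D Proof of the Structure Theorem

*Proof of Theorem 6.1.* Let $I$ be a uniform sample from class $a$, and now set $u_\ell=h_\ell(x_I)$ and $v_\ell=g_\ell(x_I)$. There are no biases, and ReLU gives $\langle u_\ell,v_\ell\rangle_{L^2}=\|u_\ell\|^2$. So this is a chain, with $\|u_0\|=1$ and $\theta(u_0)\to\Theta$. In particular, $\Phi_L(u_0)\to M$.

**Step 1: norms and angles.** By (2), $\limsup|\mu_{L-1,a}|\le M$, and the same holds for class $b$. Both means have nonnegative entries, so Theorem 5.1 gives
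$$
2\Gamma_{ab}^2\le|\mu_{L-1,a}-\mu_{L-1,b}|^2\le|\mu_{L-1,a}|^2+|\mu_{L-1,b}|^2 .
$$
Both norms must therefore tend to $M$. Proposition A.3 applies with $\varepsilon\to0$, and every term of (2) tends to $M$. It follows that
$$
\theta(u_\ell)\to\varphi_\ell,\qquad\theta(v_\ell)\to\varphi_{\ell-1},\qquad\|u_\ell\|\to\kappa^\ell,\qquad\|v_\ell\|\to\kappa^{\ell-1}. \tag{4}
$$
This proves the first two limits of Part 1, for either class.

The pair chain also satisfies Proposition A.3 with $\varepsilon\to0$, and its potentials tend to $\sqrt2M$. Hence $|\mu_{\ell,a}-\mu_{\ell,b}|^2\to2\kappa^{2\ell}\cos^2\varphi_\ell$. Expanding the square gives $\langle\mu_{\ell,a},\mu_{\ell,b}\rangle\to0$.

**Step 2: alignment.** Fix $\ell$, and write $u=u_\ell$, $v=v_\ell$ and $\mu=\mathbb Eu$. Define the nonnegative constants
$$
A=\frac{\cos\varphi_{\ell-1}}{\kappa\cos\varphi_\ell}=1-\tan\varphi_\ell\tan\frac\Theta L,\qquad
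B=B_\ell=\frac{\sin\varphi_{\ell-1}}{\kappa\sin\varphi_\ell}=1+\cot\varphi_\ell\tan\frac\Theta L .
$$
By (4), both ends of (1) tend to $\kappa^{2\ell}$. The two Cauchy–Schwarz gaps in (1) are nonnegative, so each tends to zero. Consequently,
$$
|\mathbb Ev-A\mu|^2=\big(m(v)-Am(u)\big)^2+2A\big(m(u)m(v)-\langle\mu,\mathbb Ev\rangle\big)\to0 .
$$
The same computation for the centered parts gives
$$
\|\tilde v-B\tilde u\|\to0. \tag{5}
$$

**Step 3: binary codes.** Step 2 gives $\|v-Bu+(B-A)\mu\|\to0$. Multiply entrywise by the mask $\mathbf 1[u>0]$. On this mask $v=u$, and off it $u=0$. Thus
$$
\big\|(B-1)u-(B-A)\,\mu\odot\mathbf 1[u>0]\big\|\to0 .
$$
Here $B>1$ and $(B-A)/(B-1)=1/\cos^2\varphi_\ell=1/q_\ell$. This proves the first limit of Part 2.

The mean of $u-q_\ell^{-1}\mu\odot\mathbf 1[u>0]$ has entries $\mu_k(1-p_k/q_\ell)$. Its norm also tends to zero, which proves the second limit.

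**Step 4: rank.** We have $\tilde v_k=W_k\tilde u_{k-1}$, and each $W_k$ is a contraction. Iterating (5) gives
$$
\big\|\tilde u_\ell-c\,W_\ell\cdots W_1\tilde u_0\big\|\to0,\qquad c=\prod_{k=1}^{\ell}B_k^{-1}=\frac{\kappa^\ell\sin\varphi_\ell}{\sin\Theta}.
$$
The centered inputs of class $a$ have Gram matrix $(1-\rho)(I-\mathbf 1\mathbf 1^\top/n_a)$. The covariance of $\tilde u_0$ therefore has spectral norm at most $\sin^2\Theta/n_a$.

Let $P$ be an orthogonal projection of rank $d\le n_a$. The matrix $PW_\ell\cdots W_1$ has squared Frobenius norm at most $d$. Hence, uniformly in $P$,
$$
\|P\tilde u_\ell\|\le\kappa^\ell\sin\varphi_\ell\sqrt{d/n_a}+o(1).
$$
Squaring and dividing by $V_{\ell,a}\to\kappa^{2\ell}\sin^2\varphi_\ell>0$ proves Part 3. For $d>n_a$, the claim is trivial. ∎
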